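# The exact uniform rate of empirical distribution functions under negative association

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the class of strictly stationary negatively associated sequences with a continuous marginal distribution function $F$, under no condition on the covariances. For fixed $k$, we show that the minimax rate for the uniform estimation of the distribution function of $(X_1,X_{k+1})$ is $(\log n/n)^{1/2}$. This is slower than for independent samples, and the histogram estimator attains it. For $F$ itself we also find the constant: the minimax risk is asymptotic to $\frac12(\log n/n)^{1/2}$. The same constant $\frac12$ is best possible in the almost sure bound for the empirical distribution function. Finally, for slowly growing truncation lags, the histogram estimator of the limit covariance function of the empirical process is uniformly consistent exactly when that function is continuous. No estimator of that function is uniformly consistent for every sequence in the class.

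*Key words and phrases:* Asymptotic minimaxity, Dvoretzky–Kiefer–Wolfowitz inequality, empirical process, histogram estimator, negative association.

## 1 Introduction, definitions and assumption

Let $\{X_n,n\ge1\}$ be strictly stationary with continuous distribution function $F$. Write $\hat F$ for the empirical distribution function of $X_1,\dots,X_n$, and $Z_n=n^{1/2}(\hat F-F)$ for the empirical process. For independent variables, Dvoretzky, Kiefer and Wolfowitz [3] proved that $\hat F$ is asymptotically minimax and that $\Pr(\sup|Z_n|>x)\le Ce^{-2x^2}$. Massart [12] showed that $C=2$ is admissible. The almost sure order of $\sup|Z_n|$ is then $(\log\log n)^{1/2}$ (Chung [1]).

Under dependence, the distribution functions $F_k$ of the pairs $(X_1,X_{k+1})$ also matter. With $\varphi_k(r,s)=F_k(r,s)-F(r)F(s)$, the limit covariance function of $Z_n$ is
$$\Gamma(r,s)=\varphi_0(r,s)+\sum_{k=1}^\infty\big(\varphi_k(r,s)+\varphi_k(s,r)\big).\tag{1}$$
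For positively associated sequences, Henriques and Oliveira [5, 6] studied the estimation of $F_k$ and $\Gamma$. Shao and Yu [15], Louhichi [11] and Demichev [2] proved weak convergence of $Z_n$. These results assume that the covariances decay.

Random variables are *negatively associated* (NA) when
$$\operatorname{Cov}\big(f(X_i,i\in A),\,g(X_j,j\in B)\big)\le0$$
for all disjoint finite sets $A,B$ and all bounded, coordinatewise nondecreasing $f,g$; see Joag-Dev and Proschan [10]. For such variables, Jabbari and Azarnoosh [8] considered the estimators
$$\hat F_k(r,s)=\frac1{n-k}\sum_{i=1}^{n-k}1_{\{X_i\le r,\,X_{i+k}\le s\}},\qquad \hat\varphi_k(r,s)=\hat F_k(r,s)-\hat F(r)\hat F(s),$$
$$\hat\Gamma(r,s)=\hat\varphi_0(r,s)+\sum_{k=1}^{a_n}\big(\hat\varphi_k(r,s)+\hat\varphi_k(s,r)\big).$$
Put $D_{n,k}=\sup_{r,s}|\hat F_k(r,s)-F_k(r,s)|$, so that $D_{n,0}=\sup|\hat F-F|$. Assuming a bounded density, but nothing about the covariances, they obtained $D_{n,k}=O(n^{-\gamma})$ a.s. for every $\gamma<1/2$. They noted how close this is to the independent rate. For $\hat\Gamma$ they required a covariance condition.

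Two questions remain. Does negative association alone give the independent rate? Can the covariance condition also be dropped for $\Gamma$? A positive answer to the first may seem likely, because a sum of NA variables is dominated in convex order by its independent counterpart (Shao [14]). We answer both questions under the following assumption.

**(A).** The sequence $\{X_n,n\ge1\}$ is strictly stationary and NA, and $F$ is continuous.

We prove that, under (A),
$$\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/2}\sup|\hat F-F|\le\frac12\quad\text{a.s.},$$
and that for every $c<1/2$ there is a sequence satisfying (A) for which even the lower limit is at least $c$. No other estimator has a smaller constant in the worst case. Thus the asymptotic minimax theorem of [3] holds under negative association, but at a different rate. For fixed $k\ge1$ we obtain the same exact rate for $F_k$, with a constant between $1/2$ and $1$.

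For $\Gamma$, with slowly growing $a_n$, continuity is necessary and sufficient for the uniform consistency of $\hat\Gamma$. Moreover, every estimator of $\Gamma$ fails to be uniformly consistent for some sequence satisfying (A). All our examples have bounded densities, so they belong to the class treated in [8].

The upper bounds use standard arguments. The main contribution is the lower bounds, which to our knowledge are new. They come from a stationary NA sequence whose empirical process behaves, at nearly $n^{1/2}$ points close to the median, like a family of independent normal variables with variance nearly $1/4$. We verify negative association by Gaussian interpolation, the method used for normal vectors by Joag-Dev, Perlman and Pitt [9]. In our case the resulting integrand has no fixed sign. We control it by adding a small noise that hides the influence of any single variable, an idea borrowed from differential privacy [4].

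Section 2 contains an exponential inequality and the construction. Section 3 treats $F_k$, Section 4 treats $\Gamma$, and Section 5 records some consequences and remaining questions.

## 2 Auxiliary results

We begin with the inequality behind all the upper bounds. Its proof combines Hoeffding's method [7] with the quantile grid used in [5, 8].

**Lemma 2.1.** *Suppose (A) holds, and let $N=n-k\ge1$. For every $x>0$,*
$$\Pr\big(N^{1/2}D_{n,k}>x+2\big)\le\begin{cases}4N^{1/2}e^{-2x^2},&k=0,\\ 8Ne^{-x^2},&k\ge1.\end{cases}\tag{2}$$

**Proof.** Nonincreasing functions of disjoint groups of NA variables are NA. Also, the moment generating function of a sum of NA variables is at most the product of the individual ones [10]. By Hoeffding's lemma, a centered sum of $j$ NA indicators therefore has moment generating function at most $e^{j\theta^2/8}$. For $k=0$ this gives $\Pr(|Z_n(r)|>x)\le2e^{-2x^2}$.

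For $k\ge1$, divide $\{1,\dots,N\}$ into two classes according to the parity of $\lceil i/k\rceil$. Within one class the pairs $\{i,i+k\}$ are disjoint, so the corresponding indicators are NA. The Cauchy–Schwarz inequality gives
$$E\exp\{\theta N(\hat F_k-F_k)(r,s)\}\le e^{N\theta^2/4}.$$
Hence $\Pr(N^{1/2}|\hat F_k-F_k|(r,s)>x)\le2e^{-x^2}$.

Let $t=\lceil N^{1/2}\rceil\le 2N^{1/2}$, and choose $x_i$ with $F(x_i)=i/t$, where $x_t=+\infty$. By monotonicity,
$$D_{n,k}\le\max_{1\le i,j\le t}|\hat F_k-F_k|(x_i,x_j)+2/t.$$
The maximum involves $t$ distinct variables if $k=0$, and at most $t^2$ otherwise. A union bound gives (2). ∎

The division into two classes is needed. The proof of Lemma 2.2 in [8] treats all the lagged indicators as NA, but overlapping ones can be positively correlated even for independent $X_i$.

We now describe the construction. Fix $0<\varepsilon<1/20$, and put $\alpha=1-\varepsilon$ and $\kappa=\alpha/2$. Let $\psi(z)=\tanh(\lambda z)$, with $\lambda$ so large that
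$$v:=E\psi(\xi)^2\ge1-\varepsilon$$
for a standard normal $\xi$. The *scales* are the elements of $\mathcal M=\{2^{j^2}:j\ge j_0\}$, where $j_0$ is large and depends only on $\varepsilon$.

The letter $K$ denotes absolute constants, and $C$ denotes constants depending only on $\varepsilon$. In this section $o(1)$ refers to $j_0\to\infty$ with $\varepsilon$ fixed, and is uniform in all other quantities.

To a scale $m$ we attach
$$R=\frac m{\log m},\quad \eta=m^{-1/2+\varepsilon},\quad h=m^{-1/2+2\varepsilon},\quad M=\lceil m^{1/2-3\varepsilon}\rceil,\quad \chi_m(y)=\eta\arctan\frac y\eta .$$
The function $\chi_m$ is odd and satisfies
$$|\chi_m|\le2\eta,\qquad 0<\chi_m'\le1,\qquad 1-\chi_m'(y)\le y^2/\eta^2,\qquad|(\log\chi_m')'|\le1/\eta.\tag{3}$$
We also attach to $m$ three probability distributions on $\mathbb Z$:
$$u_d=(1-e^{-1/m})e^{-d/m}1_{\{d\ge0\}},\qquad b_d=(1-e^{-1/R})e^{d/R}1_{\{d\le0\}},\qquad w=u*b.$$
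Summing geometric series, we find
$$w_d=w_0e^{-d/m}\ \ (d\ge0),\qquad w_d=w_0e^{d/R}\ \ (d\le0),\qquad mw_0=1+o(1).\tag{4}$$

For large $j_0$ we have $\sum_{m\in\mathcal M}2Mh<\varepsilon=1-2\kappa$. We can therefore place pairwise disjoint intervals in $(\kappa,1-\kappa)$, with $M$ intervals of length $2h$ for each scale $m$. Let $\mathcal T_m$ be the set of centers of the intervals of scale $m$. On $[0,1]$ define
$$\Lambda_0(x)=\min(x,1-x,\kappa),\qquad\Lambda_t(x)=(1-|x-t|/h)_+\quad(t\in\mathcal T_m).$$

Let $\omega=(\xi_l,\zeta_l^m,G_l^t)$, indexed by $l\in\mathbb Z$, $m\in\mathcal M$ and $t\in\mathcal T_m$, be a family of independent centered normal variables. The $\xi_l$ and $\zeta^m_l$ have variance $1$, and the $G_l^t$ have variance $v$. Given real numbers $\mu_t$ and a set $\mathcal S\subset\mathcal M$, put
$$Y_i^t=\mu_t-\alpha\sum_lw_{i-l}\psi(\xi_l)+\sum_lu_{i-l}\big(\varepsilon\zeta_l^m+\alpha G_l^t\big),\qquad t\in\mathcal T_m,\tag{5}$$
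$$P_i(x)=x+\psi(\xi_i)\Lambda_0(x)+\kappa\sum_{m\in\mathcal S}\sum_{t\in\mathcal T_m}\chi_m(Y_i^t)\Lambda_t(x).\tag{6}$$

The derivative $p_i=P_i'$ equals $1+\psi(\xi_i)$ on $(0,\kappa)$ and $1-\psi(\xi_i)$ on $(1-\kappa,1)$. For $m\in\mathcal S$ and $t\in\mathcal T_m$, it equals $1\pm\kappa\chi_m(Y_i^t)/h$ on the two halves of the interval centered at $t$. Elsewhere it equals $1$. Since
$$\kappa|\chi_m|/h\le m^{-\varepsilon}\le1/2,\tag{7}$$
$P_i$ is a continuous, strictly increasing distribution function on $[0,1]$. Take independent uniform variables $U_i$, independent of $\omega$, and set
$$X_i=P_i^{-1}(U_i).\tag{8}$$

This sequence is strictly stationary. Given $\omega$, its terms are independent with densities $p_i$. If all $\mu_t=0$, replacing $\omega$ by $-\omega$ changes the sign of $P_i(x)-x$, so $X_i$ is uniform on $[0,1]$.

The terms of (5) have separate roles. When $P_i(t)$ is summed over $i$, the first series nearly cancels the contribution of $\psi(\xi_i)$, which is common to all centers $t$. The variables $G^t_l$ replace it by a fluctuation of almost the same size, independent for different $t$. The variables $\zeta^m_l$ are the small noise mentioned in the introduction.

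The next two lemmas prepare the proof that (8) is NA.

**Lemma 2.2.** *For every scale $m$ and all $i,j\in\mathbb Z$,*
$$\max\Big(\sum_lu_{i-l}u_{j-l},\ \sum_lw_{i-l}w_{j-l}\Big)\le\big(\tfrac12+o(1)\big)w_{|i-j|}.\tag{9}$$
*If $w'$ belongs to a scale $m'>m$, then*
$$\sum_lw_{i-l}w'_{j-l}\le(1+o(1))\,w'_{j-i}.\tag{10}$$

**Proof.** The first sum in (9) equals $\tanh(1/(2m))e^{-|i-j|/m}$. Since $w=u*b$, the second sum is at most the first multiplied by $(\sum_db_de^{|d|/m})^2$. This factor is $1+o(1)$ because $R/m=o(1)$. Now (9) follows from (4).

Let $R'=m'/\log m'$. By (4), $w'_{j-i+d}\le w'_{j-i}e^{|d|/R'}$. The sum in (10) is therefore at most $w'_{j-i}\sum_dw_de^{|d|/R'}$. The spacing of $\mathcal M$ gives $m/R'=o(1)$, so the last series is $1+o(1)$. ∎

For $0\le\tau\le1$, let $\tilde\omega$ be a copy of $\omega$, jointly Gaussian with it, such that different pairs of corresponding coordinates are independent and
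$$E\xi_l\tilde\xi_l=E\zeta_l^m\tilde\zeta_l^m=\tau,\qquad EG_l^t\tilde G_l^t=\rho(\tau):=E\psi(\xi_l)\psi(\tilde\xi_l).$$
The copies are independent at $\tau=0$ and equal at $\tau=1$. Put
$$q_l=\psi'(\xi_l)\psi'(\tilde\xi_l),\qquad\gamma=\gamma(\tau)=Eq_l.$$
Gaussian integration by parts gives $\rho'=\gamma$. It also gives
$$E\psi'(\xi)=E|\xi\psi(\xi)|\ge(2/\pi)^{1/2}-\|1-|\psi(\xi)|\|_2\ge(2/\pi)^{1/2}-\varepsilon^{1/2}>1/2.$$
The variables $\xi_l,\tilde\xi_l$ can be represented as conditionally independent and identically distributed given a common normal component. Hence
$$\gamma\ge(E\psi'(\xi))^2\ge1/4.\tag{11}$$

Call $L=\prod_{k\in J}L_k$, with $J\subset\mathbb Z$ finite, a *weight* if each $L_k$ has one of the four forms
$$1,\qquad1\pm\psi(\xi_k),\qquad1\pm\kappa\chi_m(Y_k^t)/h,\qquad\chi_m'(Y_k^t),$$
and the fourth form occurs at most twice. Each factor may be evaluated at either $\omega$ or $\tilde\omega$, and $m$ and $t\in\mathcal T_m$ may depend on $k$. The following lemma is the main step. Its error term does not depend on the number of factors.

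**Lemma 2.3.** *Uniformly in $l\in\mathbb Z$, $\tau\in[0,1)$, the numbers $\mu_t$ and the weight $L$,*
$$E(q_lL)=(\gamma+o(1))\,EL.\tag{12}$$

**Proof.** Fix $l$ and put $\tau_\pm=((1\pm\tau)/2)^{1/2}$. Write
$$\xi_l=\tau_+z^++\tau_-z^-,\qquad\tilde\xi_l=\tau_+z^+-\tau_-z^-,$$
where $z=(z^+,z^-)$ is standard normal in $\mathbb R^2$. In the same way, write $\zeta^m,\tilde\zeta^m$ in terms of two independent standard normal sequences $\zeta^{m,\pm}$.

For each of the finitely many scales occurring in $L$, let $\beta_m^2=\sum_db_d^2$. This equals $\tanh(1/(2R))$, so $1/(4R)\le\beta_m^2\le1/(2R)$. Let $\theta_m^\pm$ be the coefficient of $\zeta^{m,\pm}$ along the unit vector $(b_{k-l}/\beta_m)_{k\in\mathbb Z}$. We condition on the components of $\zeta^{m,\pm}$ orthogonal to this vector, and on all the other Gaussian coordinates except $z$. The vectors $z$ and $\theta_m=(\theta_m^+,\theta_m^-)$ remain independent and standard normal.

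Define
$$V(z)=\frac\alpha{2\varepsilon}\Big(\frac{\psi(\xi_l)+\psi(\tilde\xi_l)}{\tau_+},\ \frac{\psi(\xi_l)-\psi(\tilde\xi_l)}{\tau_-}\Big),\qquad y_m=\theta_m-\beta_mV(z).$$
Since $\psi$ is odd and $\lambda$-Lipschitz, $|V(z)|\le(\lambda/\varepsilon)|z|$. Since $w=u*b$, for $t\in\mathcal T_m$ the variables $Y_k^t$ and $\tilde Y_k^t$ equal quantities fixed by the conditioning plus, respectively,
$$\frac{\varepsilon w_{k-l}}{\beta_m}\big(\tau_+y_m^+\pm\tau_-y_m^-\big).\tag{13}$$
Up to a positive factor fixed by the conditioning, we therefore have
$$L=\ell(z)\prod_me^{\Phi_m(y_m)},\qquad\Phi_m(0)=0,$$
where $\ell$ is $1$, $1\pm\psi(\xi_l)$ or $1\pm\psi(\tilde\xi_l)$.

We claim that
$$|\Phi_m(y)|\le C(B_m+|y|),\qquad B_m=m^{1-\varepsilon}\log m.\tag{14}$$
The quantity (13) is at most $2m^{1/2}w_{k-l}|y_m|$ in absolute value. By (3) and (7), the logarithm of a factor of the third or fourth form is $m^{1/2}$-Lipschitz in $Y_k^t$. Such a factor thus contributes at most $2mw_{k-l}|y|$ to $|\Phi_m(y)|$. By (4),
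$$w_0\le C/m,\qquad\sum_{|d|>m\log m}w_d\le C/m.$$
Hence the factors of the fourth form, together with those of the third form having $|k-l|>m\log m$, contribute at most $C|y|$. There are at most $2m\log m+1$ remaining factors, and each contributes at most $4m^{-\varepsilon}$ by (7). This proves (14).

Let $\pi_m$ be the probability measure on $\mathbb R^2$ with density proportional to $\exp(\Phi_m(y)-|y|^2/2)$. By (14),
$$\int e^{|y|^2/4}\,d\pi_m\le e^{CB_m}.$$
For fixed $s\in\mathbb R^2$, integration over $\theta_m$ gives
$$J_m(s):=\frac{Ee^{\Phi_m(\theta_m-s)}}{Ee^{\Phi_m(\theta_m)}}=e^{-|s|^2/2}\int e^{-\langle s,y\rangle}\,d\pi_m(y).$$
For $0<\delta\le1$ we have $|\langle s,y\rangle|\le\delta|y|^2/4+|s|^2/\delta$. Jensen's inequality, applied to $x^\delta$ and to $x^{-\delta}$, then yields
$$|\log J_m(s)|\le C\delta B_m+2|s|^2/\delta.$$
Taking $\delta=m^{-1+\varepsilon/2}$ and $s=\beta_mV(z)$, we obtain
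$$|\log J_m(\beta_mV(z))|\le C(1+|z|^2)\,m^{-\varepsilon/2}\log m.$$

Now $\sum_{m\in\mathcal M}m^{-\varepsilon/2}\log m=o(1)$. After integrating out all the $\theta_m$, the weight is therefore a fixed positive multiple of $\ell(z)e^{\Theta(z)}$, where $|\Theta(z)|\le o(1)(1+|z|^2)$. In particular, $E|e^{\Theta(z)}-1|=o(1)$.

The function $\ell-1$ is odd in $z$, while $q_l$ is even. Thus $E\ell=1$ and $E(q_l\ell)=\gamma$. As $0\le\ell\le2$ and $0\le q_l\le\lambda^2$, it follows that
$$E(\ell e^\Theta)=1+o(1),\qquad E(q_l\ell e^\Theta)=\gamma+o(1).$$
This is (12) conditionally, with an error uniform in the conditioning. Taking expectations finishes the proof. ∎

**Lemma 2.4.** *If $j_0$ is large enough, the sequence (8) is NA for every $\mathcal S\subset\mathcal M$ and every choice of the $\mu_t$.*

**Proof.** By (7), discarding the scales above a threshold changes each finite-dimensional law by an amount that tends to zero in total variation as the threshold grows. We may thus assume that $\mathcal S$ is finite.

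Let $A,B$ be disjoint finite sets. The joint densities are bounded, so by mollification it suffices to consider smooth nondecreasing functions $f$ on $[0,1]^A$ and $g$ on $[0,1]^B$. Let $\bar f(\omega)$ and $\bar g(\omega)$ be their conditional expectations given $\omega$. By conditional independence, $\operatorname{Cov}(f,g)=\operatorname{Cov}(\bar f,\bar g)$.

The Gaussian interpolation formula reads
$$\operatorname{Cov}(\bar f,\bar g)=\int_0^1\sum_ac_a\,E\big[\partial_a\bar f(\omega)\,\partial_a\bar g(\tilde\omega)\big]\,d\tau.\tag{15}$$
Here $a$ runs over the coordinates of $\omega$, and $c_a$ is the derivative in $\tau$ of the covariance between the two copies of coordinate $a$. Thus $c_a=1$ for the $\xi$ and $\zeta$ coordinates, and $c_a=\gamma$ for the $G$ coordinates. For finitely many coordinates, (15) is Gaussian integration by parts. It extends to our case by truncating the series in (5), because the partial derivatives are dominated by a summable deterministic sequence.

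The function $\partial_aP_i$ vanishes at $0$ and $1$. Integration by parts in $x_i$ therefore gives
$$\partial_a\bar f=-\sum_{i\in A}\int\frac{\partial f}{\partial x_i}(x)\,\partial_aP_i(x_i)\prod_{k\in A\setminus\{i\}}p_k(x_k)\,dx,$$
and similarly for $\bar g$. The derivatives of $f$ and $g$ are nonnegative. It is thus enough to prove, for $i\in A$, $j\in B$, $\tau<1$ and almost every $x$, that
$$E(HL_0)\le0,\tag{16}$$
where
$$H=\sum_ac_a\,\partial_aP_i(x_i)\,\partial_a\tilde P_j(x_j),\qquad L_0=\prod_{k\in A\setminus\{i\}}p_k(x_k)\prod_{k\in B\setminus\{j\}}\tilde p_k(x_k).$$
A tilde denotes evaluation at $\tilde\omega$.

If $\Lambda_t(x_i)>0$ for some $t\in\mathcal T_m$ with $m\in\mathcal S$, put $s=\Lambda_t(x_i)\chi_m'(Y_i^t)\in(0,1]$. Otherwise put $s=0$. The only derivatives of $P_i(x_i)$ that can be nonzero are
$$\frac{\partial P_i(x_i)}{\partial\xi_l}=\psi'(\xi_l)\big(\Lambda_0(x_i)1_{\{l=i\}}-\kappa\alpha s\,w_{i-l}\big),$$
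$$\frac{\partial P_i(x_i)}{\partial\zeta_l^m}=\kappa\varepsilon s\,u_{i-l},\qquad\frac{\partial P_i(x_i)}{\partial G_l^t}=\kappa\alpha s\,u_{i-l}.$$
Define $\tilde s,t',m',w'$ in the same way from $x_j$ and $\tilde\omega$. If $s=0$ or $\tilde s=0$, then $H\le0$ because $i\ne j$.

Otherwise $\Lambda_0(x_i)=\Lambda_0(x_j)=\kappa$, and
$$\kappa^{-2}H=-\alpha\tilde s\,w'_{j-i}q_i-\alpha s\,w_{i-j}q_j+s\tilde s\,Q,$$
$$Q=\alpha^2\sum_lw_{i-l}w'_{j-l}q_l+\big(\varepsilon^21_{\{m=m'\}}+\alpha^2\gamma1_{\{t=t'\}}\big)\sum_lu_{i-l}u_{j-l}.$$
Since $s\tilde s\le\min(s,\tilde s)$,
$$\kappa^{-2}E(HL_0)\le E\big[(Q-\alpha w'_{j-i}q_i-\alpha w_{i-j}q_j)L\big],\qquad L=s\tilde sL_0.\tag{17}$$
The variable $L$ is a positive constant times a weight. By Lemma 2.3 and (11), each $q_l$ on the right of (17) may be replaced by $\gamma(1+o(1))$.

If $m=m'$, then $w_{j-i}+w_{i-j}\ge w_{|i-j|}$. By (9) and (11), the right side of (17) is at most
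$$\gamma\,w_{|i-j|}\big(\alpha^2+2\varepsilon^2-\alpha+o(1)\big)EL.$$
If $m<m'$, then by (10) it is at most
$$\gamma\,w'_{j-i}\big(\alpha^2-\alpha+o(1)\big)EL.$$
The case $m>m'$ is symmetric. As $\alpha^2+2\varepsilon^2-\alpha=-\varepsilon+3\varepsilon^2<0$, inequality (16) holds for large $j_0$. ∎

Our last lemma describes the empirical process of (8) at the centers $t$. Put $\sigma=\kappa\alpha v^{1/2}$, and note that $\sigma\to1/2$ as $\varepsilon\to0$. We use the scale $m$ for sample sizes satisfying
$$m^{1+\varepsilon}\le n\le m^{1+2\varepsilon}.\tag{18}$$
The ratio of the logarithms of consecutive scales tends to $1$, so every large $n$ satisfies (18) for some $m\in\mathcal M$. For that scale,
$$n^{1/2-4\varepsilon}\le M\le n.\tag{19}$$

**Lemma 2.5.** *Let $j_0$ be large enough and let all $\mu_t=0$. If $m\in\mathcal S$ and (18) holds, then*
$$Z_n(t)=\sigma\bar G_n^t+\Delta_n^t,\qquad t\in\mathcal T_m,$$
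*where the variables $\bar G_n^t=(nv)^{-1/2}\sum_{l=1}^nG_l^t$ are independent and standard normal, and*
$$\|\Delta_n^t\|_p\le K(\varepsilon p)^{1/2},\qquad2\le p\le3\log n.\tag{20}$$

**Proof.** Since $P_i(t)=t+\kappa\psi(\xi_i)+\kappa\chi_m(Y_i^t)$, we have $n^{1/2}Z_n(t)=S_1+S_2+S_3$ with
$$S_1=\sum_{i=1}^n\big(1_{\{X_i\le t\}}-P_i(t)\big),\quad S_2=\kappa\sum_{i=1}^n\big(\chi_m(Y_i^t)-Y_i^t\big),\quad S_3=\kappa\sum_{i=1}^n\big(\psi(\xi_i)+Y_i^t\big).$$

We have $|P_i(t)-(1+\psi(\xi_i))/2|\le2\varepsilon$. The conditional variance of the $i$th term of $S_1$ is therefore at most $(1-\psi(\xi_i)^2)/4+2\varepsilon$. These bounds are independent and have mean at most $3\varepsilon$. Conditioning on $\omega$ and using $e^x\le1+x+x^2$ for $|x|\le1$, we get $Ee^{\theta S_1}\le e^{3\varepsilon n\theta^2}$ for $|\theta|\le1$. Hence
$$\|S_1\|_p\le K\big((\varepsilon np)^{1/2}+p\big).$$

The variables $\psi(\xi_l),\zeta_l^m,G_l^t$ are independent, with moment generating functions at most $e^{\theta^2/2}$. A linear combination of them has $L^p$ norm at most $Kp^{1/2}$ times the Euclidean norm of its coefficients. In particular, $\|Y_i^t\|_{3p}\le K(p/m)^{1/2}$. By (3), $|\chi_m(y)-y|\le|y|^3/\eta^2$, so (18) gives
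$$n^{-1/2}\|S_2\|_p\le Kp^{3/2}m^{-\varepsilon}.$$

Finally, let $I_l=1_{\{1\le l\le n\}}$, $\bar w_l=\sum_dw_dI_{l+d}$ and $\bar u_l=\sum_du_dI_{l+d}$. By convexity,
$$\sum_l(\bar w_l-I_l)^2\le2\sum_d|d|w_d\le Km,$$
and the same holds for $\bar u$. Now
$$S_3-\sigma n^{1/2}\bar G_n^t=\kappa\sum_l\big[(I_l-\alpha\bar w_l)\psi(\xi_l)+\varepsilon\bar u_l\zeta_l^m+\alpha(\bar u_l-I_l)G_l^t\big].$$
Its $L^p$ norm is at most $Kp^{1/2}(\varepsilon^2n+m)^{1/2}$. Since $m/n\le m^{-\varepsilon}$ and $p\le3\log n$, the three estimates give (20) for large $j_0$. ∎

From now on $j_0=j_0(\varepsilon)$ is fixed so that Lemmas 2.4 and 2.5 apply.

## 3 Exact uniform convergence rates for $\hat F_k$

We first give the almost sure upper bound, and then show that its order cannot be improved. Put $c_0=1/2$ and $c_k=1$ for $k\ge1$.

**Theorem 3.1.** *Suppose (A) holds. For every fixed $k\ge0$,*
$$\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/2}D_{n,k}\le c_k\quad\text{a.s.}$$

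**Proof.** Let $S_N=ND_{N+k,k}$ and fix $c>c_k$. By Lemma 2.1, there is $\delta>0$ such that $\Pr(S_N>c(N\log N)^{1/2})\le N^{-\delta}$ for large $N$. Put $N_j=j^q$ with an integer $q>1/\delta$. By the Borel–Cantelli lemma, almost surely $S_{N_j}\le c(N_j\log N_j)^{1/2}$ for all large $j$.

For $N_j<N<N_{j+1}$ we have $S_N\le S_{N_j}+S'_N$, where by stationarity $S'_N$ has the law of $S_{N-N_j}$. Lemma 2.1 gives
$$\Pr\Big(S_N'>(N-N_j)^{1/2}\big(2(\log N)^{1/2}+2\big)\Big)\le8N^{-3}.$$
These probabilities are summable, and $(N-N_j)/N\to0$. Thus $S'_N=o((N\log N)^{1/2})$ a.s. Let $c$ decrease to $c_k$. ∎

**Theorem 3.2.** *For every $c<1/2$ there is a sequence satisfying (A), with uniform marginals on $[0,1]$, such that for every fixed $k\ge0$,*
$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/2}D_{n,k}\ge c\quad\text{a.s.}$$

**Proof.** Take the sequence (8) with $\mathcal S=\mathcal M$ and all $\mu_t=0$. It satisfies (A) by Lemma 2.4. For each large $n$, choose $m$ as in (18).

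A standard normal variable exceeds $x_n=((1-10\varepsilon)\log n)^{1/2}$ with probability $n^{-1/2+5\varepsilon+o(1)}$. By (19) and independence,
$$\Pr\Big(\max_{t\in\mathcal T_m}\bar G_n^t\le x_n\Big)\le\exp\big(-n^{\varepsilon+o(1)}\big).$$
Markov's inequality and (20), with $p=3\log n$, give for a suitable $K$
$$\Pr\Big(\max_{t\in\mathcal T_m}|\Delta_n^t|>K(\varepsilon\log n)^{1/2}\Big)\le Mn^{-3}\le n^{-2}.$$
Both bounds are summable. Hence, almost surely,
$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/2}D_{n,0}\ge\sigma(1-10\varepsilon)^{1/2}-K\varepsilon^{1/2}.$$
The right side exceeds $c$ when $\varepsilon$ is small. Taking $s=1$ in the definition of $D_{n,k}$ shows that $D_{n,k}\ge D_{n-k,0}$, which covers $k\ge1$. ∎

The next theorem shows that the loss is not caused by the choice of estimator. Let $\mathcal P$ be the set of laws satisfying (A), and define the minimax risk
$$\mathcal R_{n,k}=\inf_{T_n}\sup_{P\in\mathcal P}E_P\sup_{r,s}|T_n(r,s)-F_k(r,s)|,$$
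where $T_n$ ranges over all estimators based on $X_1,\dots,X_n$.

**Theorem 3.3.** *For every fixed $k\ge0$ and every $c<1/2$,*
$$\lim_{n\to\infty}\ \inf_{T_n}\sup_{P\in\mathcal P}P\Big(\sup_{r,s}|T_n-F_k|>c\Big(\frac{\log n}n\Big)^{1/2}\Big)=1.\tag{21}$$
*Moreover,*
$$\Big(\frac12+o(1)\Big)\Big(\frac{\log n}n\Big)^{1/2}\le\mathcal R_{n,k}\le\sup_{P\in\mathcal P}E_PD_{n,k}\le(c_k+o(1))\Big(\frac{\log n}n\Big)^{1/2}.\tag{22}$$
*In particular, $\mathcal R_{n,0}\sim\frac12(\log n/n)^{1/2}$, and $\hat F$ is asymptotically minimax. These statements remain true if $\mathcal P$ is restricted to marginal densities on $[0,1]$ bounded by a fixed $M_0>1$.*

**Proof.** Integrating (2) over $x\ge c_k(\log N)^{1/2}$ gives $N^{1/2}ED_{n,k}\le c_k(\log N)^{1/2}+K$. This is the upper bound in (22). The lower bound follows from (21), which we now prove.

For large $n$, choose $m$ as in (18) and take $\mathcal S=\{m\}$. Let the $\mu_t$, $t\in\mathcal T_m$, have values $\pm\delta$, where
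$$\delta=\alpha v^{1/2}\big((1-10\varepsilon)\log n/n\big)^{1/2}.$$
By Lemma 2.4, each choice of signs gives a law in $\mathcal P$. By (7), its marginal density is at most $1+m^{-\varepsilon}$.

Let $Y$ denote the symmetric variable $Y_1^t-\mu_t$. From (6),
$$F(t)=t+\kappa\delta'\operatorname{sign}(\mu_t),\qquad\delta'=E\chi_m(Y+\delta)=\int_0^\delta E\chi_m'(Y+y)\,dy.$$
By (3),
$$\delta'\ge\delta\big(1-(EY^2+\delta^2)/\eta^2\big)=\delta(1-o(1)).$$
For small $\varepsilon$ and all large $n$, we therefore have $\kappa\delta'>c(\log n/n)^{1/2}$. Also $F_k(t,1)=F(t)$. Thus, whenever $T_n$ has uniform error at most $c(\log n/n)^{1/2}$, the signs of $T_n(t,1)-t$ agree with those of all the $\mu_t$.

Choose the signs independently and with equal probabilities. We bound the chance of recovering them all. Put
$$V_i^t=\mu_t+\alpha\sum_lu_{i-l}G_l^t,\qquad1\le i\le n,\quad t\in\mathcal T_m.$$
The sample is a function of these variables and of $(\xi,\zeta,U)$. The latter family is independent of the signs and of the $V_i^t$. It therefore suffices to consider rules based on the $V_i^t$.

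For fixed $t$, observing $V^t_1,\dots,V^t_n$ is equivalent to observing $V_1^t$ and
$$\frac{V_i^t-e^{-1/m}V_{i-1}^t}{1-e^{-1/m}}=\mu_t+\alpha G_i^t,\qquad2\le i\le n.$$
Given $\mu_t$, these are independent normal variables with mean $\mu_t$. The first has variance $\alpha^2v\tanh(1/(2m))$ and the others have variance $\alpha^2v$. Their precision-weighted mean is sufficient and has variance $\alpha^2v/n'$, where
$$n'=n-1+\coth(1/(2m))=n(1+o(1)).$$
The smallest possible error probability for one sign is consequently
$$\pi_n=\Pr\Big(\xi>\big((1-10\varepsilon)(n'/n)\log n\big)^{1/2}\Big)=n^{-1/2+5\varepsilon+o(1)}.$$

The experiments for different $t$ are independent, so no rule recovers all signs with probability greater than $(1-\pi_n)^M$. By (19) this tends to zero. The worst-case failure probability is at least its average over the signs, and (21) follows. ∎

## 4 Uniform strong convergence for $\hat\Gamma$

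We turn to the covariance function. Under (A), $\varphi_k\le0$ for $k\ge1$, and so
$$\operatorname{Cov}(Z_n(r),Z_n(s))=\varphi_0(r,s)+\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\big(\varphi_k(r,s)+\varphi_k(s,r)\big)\ \downarrow\ \Gamma(r,s).\tag{23}$$
In particular, $\operatorname{Var}Z_n(r)\le F(r)(1-F(r))$. The Cauchy–Schwarz inequality gives
$$\Gamma(r,s)^2\le F(r)(1-F(r))F(s)(1-F(s)).\tag{24}$$
Thus the series (1) always converges; compare Newman [13]. The covariance condition in [8] makes it converge uniformly, and hence makes $\Gamma$ continuous. For consistency, continuity is exactly what is needed.

**Theorem 4.1.** *Suppose (A) holds, $a_n\to\infty$ and $a_n(\log n/n)^{1/2}\to0$. Almost surely, $\hat\Gamma(r,s)\to\Gamma(r,s)$ simultaneously for all $r,s$. The convergence is almost surely uniform if $\Gamma$ is continuous, and almost surely not uniform otherwise.*

**Proof.** Apply Lemma 2.1 with $x=2(\log n)^{1/2}$, and sum over $k\le n/2$. By the Borel–Cantelli lemma,
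$$\max_{k\le n/2}D_{n,k}=O\big((\log n/n)^{1/2}\big)\quad\text{a.s.}$$
Let $\Gamma_a$ be the expression (1) truncated at lag $a$. Since $|\hat\varphi_k-\varphi_k|\le D_{n,k}+2D_{n,0}$, we obtain $\sup|\hat\Gamma-\Gamma_{a_n}|\to0$ a.s.

The functions $\Gamma_a$ are continuous on $[-\infty,\infty]^2$ and decrease to $\Gamma$. This gives pointwise convergence, and shows that uniform convergence forces $\Gamma$ to be continuous. Conversely, if $\Gamma$ is continuous on $\mathbb R^2$, then by (24) it is continuous on $[-\infty,\infty]^2$. Dini's theorem gives $\Gamma_a\to\Gamma$ uniformly. ∎

The discontinuous case does occur, and it cannot be handled in general by changing $a_n$ or the estimator.

**Theorem 4.2.** *Let $c<1/8$, and let $T_n$ be any sequence of estimators of $\Gamma$. There is a sequence satisfying (A), with uniform marginals on $[0,1]$, such that almost surely*
$$\sup_{r,s}|T_n(r,s)-\Gamma(r,s)|>c\qquad\text{for every }n.$$

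**Proof.** We use (8) with all $\mu_t=0$. For each scale $m$, choose $t_m<t_m'$ in $\mathcal T_m$.

If $m\notin\mathcal S$, the indicators of $\{X_i\le t_m\}$ and $\{X_i\le t_m'\}$ depend only on $(\xi_i,U_i)$. They are independent for different $i$, so
$$\Gamma(t_m,t_m')=t_m(1-t_m')\ge\kappa^2.$$
If $m\in\mathcal S$, take an integer $n$ satisfying (18). By (23) and Lemma 2.5 with $p=2$,
$$\Gamma(t_m,t_m')\le\operatorname{Cov}\big(Z_n(t_m),Z_n(t_m')\big)\le K\varepsilon^{1/2}.$$
Choose $\varepsilon$ so small that $\kappa^2-K\varepsilon^{1/2}>2c$. Whenever $\sup|T_n-\Gamma|\le c$, comparing each $T_n(t_m,t_m')$ with $(\kappa^2+K\varepsilon^{1/2})/2$ recovers the whole set $\mathcal S$.

Now select $\mathcal S$ by tossing independent fair coins, one for each scale. Given $\mathcal S$, the joint density of the sample at $(x_1,\dots,x_n)$ is $E\prod_{i\le n}p_i(x_i)$. It depends only on the coins of those scales whose intervals contain some $x_i$, and there are at most $n$ such scales. Given the sample, infinitely many coins therefore remain independent and fair. For each $n$, the probability of recovering $\mathcal S$ is zero. By Fubini's theorem, almost every $\mathcal S$ gives a sequence with the required property. ∎

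## 5 Concluding remarks

At a single point, negative association gives the same Hoeffding bound as independence. Theorems 3.1–3.3 show that, in the worst case, a union bound over $n^{1/2}$ quantiles already gives the correct uniform rate for $F$ and its leading constant.

This has direct statistical consequences. No inequality $\Pr(\sup|Z_n|>x)\le Cn^ae^{-2x^2}$ with $a<1/2$ holds throughout the class (A). For the sequences of Theorem 3.2 with $c>0$, the empirical process is not tight in $D[0,1]$. For them, a Kolmogorov–Smirnov test with any fixed critical value eventually rejects the true distribution, almost surely. The band $\hat F\pm c(\log n/n)^{1/2}$ has coverage tending to one uniformly over the class when $c>1/2$. When $c<1/2$, every band of this half-width, however centered, has worst-case coverage tending to zero.

Two points are left open. For $k\ge1$ we have determined the rate for $F_k$, but have only placed the constant in $[1/2,1]$. For $k=0$ we have shown that the almost sure constant $1/2$ cannot be lowered, but not that a single sequence attains it.
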